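# A Sharp Sample Size Threshold for Gaussian Process Spatial Clustering with Two Clusters on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial clustering with Gaussian processes groups regions by the response function they share, whether or not the regions are adjacent. The existing guarantee for this approach needs functions that never meet and a nearly correct initial labeling. We determine how much data is needed when the clusters are interleaved and their functions may cross. We consider $m$ known regions of equal length on a line, each assigned independently to one of two equally likely clusters. The response functions are independent copies of a Matérn process with smoothness $0<\nu<1$. With $m^\beta$ equally spaced noiseless observations per region, we prove that consistent clustering is possible if $\beta>\beta_c(\nu)$ and impossible if $\beta<\beta_c(\nu)$, for an explicit exponent $\beta_c$. This exponent is positive exactly when $\nu<\sqrt2-1/2$. In that range, Gaussian noise of fixed variance raises the critical total sample size to $m^{(2\nu+1)(1+\beta_c)+o(1)}$. The results concern the best possible estimator, without computational constraints.

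## 1 Introduction

Environmental and health data are often collected over small administrative regions, and an analyst wants to know which regions behave alike. Geography alone does not settle this, since one type of region may occur in many disconnected patches. Gaussian Process Spatial Clustering (GPSC; Anonymous, n.d.) therefore describes each cluster by a response function, fits a Gaussian process (GP) to each cluster, and reassigns observations by prediction error. This raises a basic question: how densely must the regions be sampled before interleaved clusters can be told apart?

The theory of GPSC gives conditions under which one reassignment step succeeds. They require a good current labeling and are vacuous when $\inf|f_1-f_2|=0$. Independent GP sample paths, however, meet with positive probability, and rough paths can meet infinitely often. A mistake at one meeting point can reverse the labels of all regions beyond it.

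Related models include piecewise and treed GPs (Kim et al., 2005; Gramacy & Lee, 2008; Piantino & Lopes, 2026) and overlapping mixtures of GPs (Lázaro-Gredilla et al., 2012). Mixtures of nonparametric regressions are identifiable under transversality or separation conditions (Huang et al., 2013; Aragam & Yang, 2023). Optimality results exist for detecting one mean shift in a GP (Keshavarz et al., 2018) and for persistent labels in a parametric Gaussian mixture (Kaddouri & Ndaoud, 2026). Kunisky & Niles-Weed (2021) point out that collisions drive the errors in tracking Brownian particles on a line. None of these works gives a recovery threshold for rough functions that cross.

In this paper, we find that threshold for two clusters on a line, with known regions, independent uniform labels and Matérn smoothness below one. The contributions are 1) an explicit critical exponent with matching upper and lower bounds, 2) its counterpart under Gaussian noise, and 3) an exact criterion for when looking for jumps between neighboring regions attains it. All proofs are in Appendix C.

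## 2 Model

### 2.1 Matérn Processes

**Definition 2.1.** A Matérn process with smoothness $\nu$ is a centered stationary GP on $\mathbb R$ with spectral density proportional to $(\alpha^2+\lambda^2)^{-\nu-1/2}$, where $\alpha>0$.

For $0<\nu<1$ its paths are continuous and nowhere differentiable, and $\nu=1/2$ gives the exponential kernel (Stein, 1999). The variance and $\alpha$ are fixed throughout.

### 2.2 Clustering of Regions

Divide $[0,1]$ into $m$ regions of length $1/m$. Region $k$ has an unobserved label $l_k\in\{1,2\}$, and $l(s)$ denotes the label at location $s$. Each region contains $b$ sites. With $n=mb$, we observe

$$y_i=f_{l(s_i)}(s_i)+\epsilon_i,\qquad s_i=\frac{i-1/2}{n},\qquad i=1,\dots,n,$$

where the $\epsilon_i\sim N(0,\tau^2)$ are independent of each other and of the functions and labels. This is the GPSC model with the location as the only input. Both $b$ and $\tau\ge0$ may depend on $m$, and all limits are as $m\to\infty$.

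## 3 Theory

We first define the risk and the critical exponent.

**Definition 3.1.** The error of a labeling $\hat l$ and the optimal risk are

$$\operatorname{err}(\hat l,l)=\min_\pi\frac1m\#\{k:\hat l_k\ne\pi(l_k)\},\qquad R_m=\inf_{\hat l}\mathbb E\operatorname{err}(\hat l,l),$$

where $\pi$ ranges over permutations of the labels and $\hat l$ over all estimators.

**Definition 3.2.** For $|\gamma|\le1$ and $0\le\theta\le1$, let

$$\kappa(\gamma)=\frac{\arcsin^2(\gamma\cos\pi\nu)}{2\pi^2},\qquad E_{\rm near}(\theta)=\theta\kappa(1)-\kappa(\theta),\qquad E_{\rm far}(\theta)=\kappa(1)-\kappa(2\theta-1).$$

The critical exponent is

$$\beta_c(\nu)=\min_{0<\theta\le1}\frac{[\,1-\nu-E_{\rm far}(\theta)\,]_+}{\theta\nu+E_{\rm near}(\theta)}.\tag{1}$$

We use two assumptions:

- (A1) $f_1,f_2$ are independent copies of a Matérn process with $0<\nu<1$.
- (A2) The labels are independent, uniform, and independent of the functions.

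**Theorem 3.3.** Assume (A1)–(A2), $\tau=0$, and $b=m^{\beta+o(1)}$ with $\beta\ge0$.

1. If $\beta>\beta_c(\nu)$, then $R_m\to0$.
2. If $\beta<\beta_c(\nu)$, then $\liminf R_m>0$.

For the exponential kernel, $\beta_c=1$. In general, $\max E_{\rm far}=\kappa(1)=(\nu-1/2)^2/2$. Hence $\beta_c>0$ exactly when $(\nu+1/2)^2<2$, that is, when $\nu<\sqrt2-1/2$.

Formula (1) combines three kinds of evidence about whether the label changes at a boundary:

- A change produces a jump unless the two functions nearly meet. This gives the terms in $\nu$.
- At distances between $1/n$ and $1/m$, the increments on the two sides are correlated if there is no change and independent otherwise. This gives $E_{\rm near}$.
- Beyond distance $1/m$ both functions are visible, and a wrong decision reverses the correlation of $f_1-f_2$ across the boundary. This gives $E_{\rm far}$.

Heuristically, if all other boundaries were known, the best test would fail with probability about $m^{-\max_\theta\Psi_\beta(\theta)}$, where

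$$\Psi_\beta(\theta)=\nu+E_{\rm far}(\theta)+\beta\{\theta\nu+E_{\rm near}(\theta)\}.\tag{2}$$

A positive threshold is the point at which this probability equals $1/m$. Two difficulties stand between this calculation and the theorem. The far evidence depends on labels that are themselves unknown, and errors at different boundaries are strongly dependent.

Noise changes only the finest distance at which the functions can be resolved.

**Theorem 3.4.** Assume (A1)–(A2), and suppose that for some $\beta\in\mathbb R$,

$$h:=\max\{1/n,\ (\tau^2/n)^{1/(2\nu+1)}\}=m^{-1-\beta+o(1)}.$$

1. If $\beta>\beta_c(\nu)$, then $R_m\to0$.
2. If $\nu<\sqrt2-1/2$ and $\beta<\beta_c(\nu)$, then $\liminf R_m>0$.

In particular, for fixed $\tau>0$ and $\nu<\sqrt2-1/2$, the critical sample size is $n=m^{(2\nu+1)(1+\beta_c)+o(1)}$. For the exponential kernel it is $m^{4+o(1)}$, compared with $m^{2+o(1)}$ without noise.

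The lower bound also explains the restriction to two clusters: a third cluster can hide a meeting point of the other two.

**Proposition 3.5.** Suppose (A1)–(A2) hold with a fixed number $L\ge3$ of functions and labels, and $\nu<\sqrt2-1/2$. Then $\liminf R_m>0$ for every choice of $b$ and $\tau$.

## 4 Comparison with the Jump Rule

Without noise, a simple rule declares a change when the two observations next to a boundary differ by more than $n^{-\nu}\log n$. It makes some error with probability $O(mn^{-\nu}\log n)+o(1)$, so it succeeds for $\beta>(1-\nu)/\nu$. This is the ratio in (1) at $\theta=1$.

Since $\Psi_\beta$ is concave, this exponent is optimal exactly when $\Psi_\beta'(1)\ge0$ at $\beta=(1-\nu)/\nu$, that is, when

$$\tfrac\pi2(1-\nu)(\nu+\tfrac12)^2\ \ge\ (1+\nu)(\nu-\tfrac12)\tan\{\pi(\nu-\tfrac12)\}.$$

Numerically, this holds for $\nu$ between about $0.18$ and $0.78$. Where it fails, polynomially fewer observations suffice. As $\nu\to0$, the jump exponent diverges while $\beta_c$ stays bounded.

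| $\nu$ | 0.05 | 0.1 | 0.5 | 0.85 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|
| $\beta_c(\nu)$ | 11.0 | 7.8 | 1 | 0.150 | 0.038 | 0 |
| $(1-\nu)/\nu$ | 19 | 9 | 1 | 0.176 | 0.111 | 0.053 |

Table 1: Rounded values of the critical exponent and the jump exponent.

## 5 Discussion

In this model the two functions are almost surely distinct, yet the clusters can be unrecoverable even without noise. Above the threshold, neither separation nor an initial labeling is needed. The kernel thus determines whether clustering is possible for a given design, and (1) tells the designer how sampling effort must grow as regions are refined.

## A Appendix Overview

Appendix B lists limitations. Section C.1 collects preliminaries, and Sections C.2 and C.3 prove the two parts of Theorem 3.4. Theorem 3.3 is its case $\tau=0$. Section C.4 proves Proposition 3.5.

Several ideas are borrowed. Exponential tilting goes back to Chernoff (1952), and the spectral analysis on a logarithmic scale to Lamperti's transformation (see Nuzman & Poor, 2000). The induction over scales is in the spirit of Fröhlich & Spencer (1982). The truncated second moment follows the approach to multiplicative chaos in Berestycki (2017).

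## B Potential Limitations

The domain is one-dimensional, the region boundaries are known, and the clusters share a kernel. Our estimator is a posterior draw. We do not show that it can be computed in polynomial time, or that the GPSC iteration attains the threshold. The case $\beta=\beta_c$ is left open. It includes a bounded number of noiseless observations per region when $\nu\ge\sqrt2-1/2$.

## C Proofs

### C.1 Preliminaries

Positive constants $c,C$ may depend on parameters already fixed, but not on $m$. Put $d=\nu+1/2$ and $F=(f_1,f_2)$. Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. We use three standard results.

- **(F1)** If $T_N$ are the Toeplitz matrices of a bounded real symbol $w$ and $\phi$ is smooth, then $N^{-1}\operatorname{tr}\phi(T_N)\to(2\pi)^{-1}\int_{-\pi}^\pi\phi(w)$. The same holds, with the integral over $\mathbb R$, for compressions to $[0,N]$ of a convolution operator with bounded integrable real symbol, provided $\phi(0)=0$ (Grenander & Szegő, 1958).
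- **(F2)** If the covariance of a centered Gaussian vector $(X_1,\dots,X_K)$ is at most twice its block diagonal, then $\mathbb E\prod\phi_i(X_i)\le\prod\|\phi_i(X_i)\|_2$ for $\phi_i\ge0$ (Chen et al., 2015).
- **(F3)** On Gaussian polynomials of degree at most two, all $L^p$ norms with $1\le p<\infty$ are equivalent (Janson, 1997).

Let $B$ be fractional Brownian motion on $\mathbb R$, with $B(0)=0$ and $\mathbb E(B(x)-B(x'))^2=|x-x'|^{2\nu}$. Let $\zeta$ be an independent standard normal variable.

**Lemma C.1.** It suffices to prove the results when the $f_j$ are independent copies of $\zeta+B$.

*Proof.* Rescale the responses so that the Matérn process $M$ has spectral density $c(\alpha^2+\lambda^2)^{-d}$, where $c|\lambda|^{-2d}$ is that of $B$. This changes $h$ by a bounded factor. In law, $B=M-M(0)+N$, where $N$ is independent of $M$ and has stationary increments with spectral density $O(\min\{|\lambda|^{-2d},|\lambda|^{-2d-2}\})$. The paths of $N$ therefore lie in $H^d[0,1]$, the Cameron–Martin space of $M$.

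This space contains the constants, so $M(0)$ is nondegenerate given the increments on $[0,1]$. Hence $\zeta+M-M(0)$ and $M$ have equivalent laws there, and adding $N$ preserves equivalence. Finally, a bounded loss tends to zero in mean along a subsequence under one of two equivalent priors exactly when it does under the other. ∎

We use this prior from now on and denote it by $\mathsf P$.

For centered Gaussian densities $p,q$ with covariances $\Sigma,\Sigma'$, let

$$e_\theta(\Sigma,\Sigma')=-\log\int p^{1-\theta}q^\theta=\frac12\log\frac{\det(\theta\Sigma+(1-\theta)\Sigma')}{(\det\Sigma)^\theta(\det\Sigma')^{1-\theta}}.$$

This is nonnegative and concave in $\theta$. The density proportional to $p^{1-\theta}q^\theta$ has divergences

$$e_\theta-\theta\,\partial_\theta e_\theta\ \text{ from }p,\qquad e_\theta+(1-\theta)\,\partial_\theta e_\theta\ \text{ from }q.\tag{3}$$

**Lemma C.2.** The pair $Z^\pm(v)=e^{\nu v}B(\pm e^{-v})$ is stationary, with exponentially decaying covariances and spectral density $S_1$, where

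$$S_\gamma(\omega)=w(\omega)\begin{pmatrix}1&\gamma\rho(\omega)\\ \gamma\rho(\omega)&1\end{pmatrix},\qquad\rho(\omega)=\frac{\cos\pi\nu}{\cosh\pi\omega},\qquad w(\omega)\asymp(1+\omega^2)^{-d}.$$

Moreover,

$$\frac1{2\pi}\int e_\theta(S_1,S_0)\,d\omega=E_{\rm near}(\theta),\qquad\frac1{2\pi}\int e_\theta(S_1,S_{-1})\,d\omega=E_{\rm far}(\theta).\tag{4}$$

*Proof.* Use the representation

$$B(x)=c\int_0^\infty\lambda^{-d}\{(\cos\lambda x-1)\,dW_1(\lambda)+\sin\lambda x\,dW_2(\lambda)\}.$$

The sum and difference of $Z^\pm$ are independent moving averages with kernels $e^{-\nu v}(\cos e^v-1)$ and $e^{-\nu v}\sin e^v$, up to a common factor. Both kernels decay exponentially. With $z=-\nu+i\omega$, their Fourier transforms are $\Gamma(z)\cos(\pi z/2)$ and $\Gamma(z)\sin(\pi z/2)$. The squared moduli are $\frac12|\Gamma(z)|^2(\cosh\pi\omega\pm\cos\pi\nu)$. Stirling's formula gives the order of $w$.

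For $0\le a<1/2$,

$$-\frac1{4\pi}\int\log\Big(1-\frac{\sin^2\pi a}{\cosh^2\pi\omega}\Big)d\omega=\frac{a^2}2.$$

Indeed, both sides vanish at zero, and the derivative of the left side is $\frac12\int\sin(2\pi a)/(\cosh2\pi\omega+\cos2\pi a)\,d\omega=a$. Thus $-(4\pi)^{-1}\int\log(1-\gamma^2\rho^2)=\kappa(\gamma)$. Since $S_\gamma$ is affine in $\gamma$, (4) follows. ∎

### C.2 Proof of Theorem 3.4, Part 1

Here $\beta>\beta_c\ge0$. Choose $\theta$ such that

$$2c_0:=\beta\{\theta\nu+E_{\rm near}(\theta)\}-[1-\nu-E_{\rm far}(\theta)]_+>0.$$

Two small constants $\Delta,\eta>0$ are fixed in Step 3, with $1/\eta$ an integer and $\eta<\min\{\beta,c_0/8\}$. Put $u_j=m^{j\eta-1}$.

**Step 1: two explanations of the data.** Let $(G,l')$, with $G=(g_1,g_2)$, be a posterior draw of $(F,l)$. Together with its residuals, it has the same law as the true functions, labels and noise. We show that $\mathbb E\operatorname{err}(l',l)\to0$.

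Put $f=(f_1-f_2)/\sqrt2$ and $g=(g_1-g_2)/\sqrt2$. Let $\sigma(s)=1$ if $l(s)=l'(s)$, and $\sigma(s)=-1$ otherwise.

Split each region into runs of between $\lceil nh\rceil$ and $2\lceil nh\rceil$ sites. With probability tending to one, both copies have the following properties, which we assume in Steps 1, 2 and 5:

- Each function changes by at most $\max(|s-s'|,h)^\nu\log m$ between any $s,s'\in[0,1]$.
- The average noise on each run is at most $h^\nu\log m$ in absolute value.
- Any $\lceil\log^2m\rceil$ consecutive regions contain both labels.

The copies have the same data, so averaging over runs gives

$$|f_{l(s)}(s)-g_{l'(s)}(s)|\le Ch^\nu\log m\quad\text{on }[0,1].\tag{5}$$

By the third property, each $f_j(s)$ is within $Cm^{-\nu}\log^3m$ of some $g_k(s)$, and conversely. Together with (5), this bounds the difference of the two remaining functions by the same order. Hence

$$|g-\sigma f|\le\delta:=m^{-\nu}\log^4m\quad\text{on }[0,1].\tag{6}$$

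If $\sigma$ changes sign at a boundary $t$, exactly one of $l,l'$ changes there. Say it is $l'$. Then (5) and (6) give

$$|g(t)|\le h^\nu\log^2m,\qquad|f(t)|\le2\delta.\tag{7}$$

**Step 2: switches.** Call a sign change $t$ of $\sigma$ a *switch of size $u$* if $[t-u,t+u]\subset[0,1]$ and, with $\sigma_0=\sigma(t-)$,

$$\sigma_0\int_{t-r}^t\sigma f^2\ \ge0\ \ge\ \sigma_0\int_t^{t+r}\sigma f^2\qquad\text{for all }r\le u.\tag{8}$$

For $u\ge1/m$ we have the following fact.

> (S) On an interval containing no switch of size $u$, the function $\sigma$ is constant on $\{|f|>u^\nu\log^5m\}$.

Suppose instead that $s<s'$ lie in this set and $\sigma(s)\ne\sigma(s')$. By (7) and the modulus of continuity, every sign change is at distance more than $u$ from both points. Let $t$ maximize $\sigma(s)\int_s^t\sigma f^2$ over $[s,s']$. This function increases near $s$ and decreases near $s'$. It is strictly monotone on each region, since $f\ne0$ almost everywhere. So $t$ is a sign change with $\sigma_0=\sigma(s)$, and maximality gives (8).

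**Step 3: a test for one copy.** In Steps 3 and 4 we condition on the labels. Fix a nonzero $\psi\in C_c^\infty(1/2,1)$ with $\int\psi=0$. For a boundary $t$ and a scale $r\in e^{\Delta\mathbb Z}$, define

$$X_r^\pm(\phi)=r^{-\nu}\int\psi(x)\,\phi(t\pm rx)\,dx.$$

Fix $u=u_j$ with $0\le j<1/\eta$. The *near* scales are those in $[hm^\eta,1/m]$, and the *far* scales are those in $[u_1,u]$. A set $U$ of far scales is *admissible* if it omits at most $(\log\log m)^2$ of them. There are $m^{o(1)}$ admissible sets.

Form a vector $X_U(F,l)$ with two blocks. The near block consists of $X_r^\pm(f_{l(\cdot)}(\cdot))$ at the near scales. The far block consists of $X_r^\pm(f)$ for $r\in U$, with the signs of the $X_r^+$ reversed if $l$ changes at $t$.

Write $\Sigma_\gamma$ for the covariance of such coefficients when $Z^\pm$ has spectral density $S_\gamma$. The two blocks have covariances $\Sigma_1,\Sigma_1$ if $l$ does not change at $t$, and $\Sigma_0,\Sigma_{-1}$ if it does. By Lemma C.2, the covariance between the blocks has norm $o(1)$.

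Let $p_U,q_U$ be the centered Gaussian densities with covariances $\operatorname{diag}(\Sigma_1,\Sigma_1)+I$ and $\operatorname{diag}(\Sigma_0,\Sigma_{-1})+I$. Define

$$\Lambda_U(x)=\mathbb E\log\frac{q_U}{p_U}(x+\xi),\quad\xi\sim N(0,I),\qquad\mathcal Z_U=\int p_U^{1-\theta}q_U^\theta.$$

Up to an additive constant, $\Lambda_U$ is a block diagonal quadratic form of norm at most one. It is unchanged if the two blocks of $\xi$ are correlated. Choose their covariance to cancel that between the blocks of $X_U$. Then $X_U+\xi$ has density $p_U$ or $q_U$, and Jensen's inequality gives

$$\mathbb Ee^{\theta\Lambda_U(X_U)}\le\mathcal Z_U\ \text{ without a change},\qquad\mathbb Ee^{-(1-\theta)\Lambda_U(X_U)}\le\mathcal Z_U\ \text{ with a change}.\tag{9}$$

The coefficients are samples, at spacing $\Delta$, of $Z^\pm$ passed through a smooth compactly supported filter. If $H$ is its transfer function, the symbol of $\Sigma_\gamma+I$ at angle $\Delta\omega$ is

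$$\Delta^{-1}\Big\{\sum_{k\in\mathbb Z}(|H|^2S_\gamma)(\omega+2\pi k/\Delta)+\Delta I\Big\}.$$

As $\Delta\to0$, the expression in braces tends to $|H|^2S_\gamma(\omega)$, and $H\ne0$ almost everywhere. Apply (F1) to sums and differences of the two sides, and then apply Fatou's lemma and (4). For small $\Delta$, the two contributions to $-\log\mathcal Z_U$ per unit of logarithmic scale are at least $E_{\rm near}$ and $E_{\rm far}$, up to an arbitrarily small loss.

All these covariances lie between $I$ and $CI$, so omitting a scale changes $\log\mathcal Z_U$ by $O(1)$. We can therefore fix $\Delta$ and $\eta$ so that, for large $m$ and all admissible $U$,

$$\mathcal Z_U\le m^{c_0/2}\,m^{-\beta E_{\rm near}(\theta)}(mu)^{-E_{\rm far}(\theta)}.\tag{10}$$

Say that $(F,l)$ *flags* $t$ at level $j$ if, for some admissible $U$, one of the following holds:

- $l$ does not change at $t$, $\ |f(t)|\le2\delta$, and $\Lambda_U(X_U)\ge\beta\nu\log m-1$.
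- $l$ changes at $t$, $\ |f(t)|\le h^\nu\log^2m$, and $\Lambda_U(X_U)\le\beta\nu\log m+1$.

Let $a_t$ be the length of the interval allowed for $f(t)$ if the condition on $\Lambda_U$ holds for some $U$, and let $a_t=0$ otherwise. For an interval $J$ of length $u$, put $V_J=u^{-\nu}\sum_{t\in J}a_t$. It depends only on increments of $F$ over the tripled interval $3J$. By (9), (10) and Markov's inequality, for either label pattern,

$$\mathbb EV_J\le m^{c_0/2+o(1)}(mu)^{1-\nu-E_{\rm far}(\theta)}m^{-\beta\{\theta\nu+E_{\rm near}(\theta)\}}\le m^{-c_0}.\tag{11}$$

**Step 4: flags are sparse.** Fix an integer $K>4/c_0$. Let $J_1,\dots,J_K$ have length $u$ and mutual distances at least $D_0u$, where $D_0$ is a large constant.

Take disjointly supported bump functions $\phi_i$, rescaled from one smooth function, with $\phi_i=u^\nu$ on $3J_i$. Their Cameron–Martin norms are bounded. Hence $f=c\sum_i\xi_i\phi_i+\tilde f$, where the $\xi_i$ are independent standard normal variables, independent of $\tilde f$ and $f_1+f_2$. The $V_{J_i}$ do not depend on the $\xi_i$. Integrating out the latter gives

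$$\mathbb P(\text{every }J_i\text{ contains a flag})\le C\,\mathbb E\prod_i\min(1,V_{J_i}).\tag{12}$$

The maximal correlation between increments on $3J_i$ and on $3J_k$ is at most $CD_0^{2\nu-2}$ (compare Norros & Saksman, 2009). To see this, scale to $u=1$. The covariance of $\int\phi\,dB$ and $\int\tilde\phi\,dB$ is

$$\nu(2\nu-1)\iint\phi(x)\tilde\phi(x')|x-x'|^{2\nu-2}\,dx\,dx'.$$

Now apply, in each variable, the Cameron–Martin bound $|\int\phi w|\le C\|\int\phi\,dB\|_2\|w\|_{C^1}$, valid for $\phi$ supported in an interval of length three.

For large $D_0$ these correlations are at most $1/K$. Then (F2) and (11) bound (12) by $Cm^{-c_0K/2}$.

Cover $[0,1]$ by consecutive intervals of length $u_j$. At most $Cm^{1+2\eta K}$ of their $K$-tuples meet a common interval of length $2u_{j+2}$. Since $1+2\eta K<c_0K/2$, a union bound shows that the following holds for both copies with probability tending to one:

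> (T) For each $j$, the flags of level $j$ in any interval of length $2u_{j+2}$ are covered by $K$ intervals of length $Cu_j$.

By (12) for a single interval, the probability of any flag at the top level $u=m^{-\eta}$ is at most $Cm^{\eta-c_0}\to0$.

**Step 5: every switch is flagged.** Assume (T). We prove by induction on $j$ that each switch $t$ of size $u_j$ is flagged at level $j$ by one of the copies. For $j=0$ there are no far scales, so no induction hypothesis is needed.

Let $r$ be a far scale, with $u_{i+1}\le r<u_{i+2}$, so that $i<j$. Call $r$ *clean* if the set

$$\{s:\ r(\log m)^{-5/\nu}\le|s-t|\le r\}$$

contains no switch of size $u_i$. By induction and (T), the switches of size $u_i$ within distance $u_{i+2}$ of $t$ lie in $2K$ intervals of length $Cu_i\le Cm^{-\eta}r$. Each such interval spoils $O(\log\log m)$ scales. The set $U$ of clean scales is therefore admissible.

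Let $r$ be clean. Within distance $r(\log m)^{-5/\nu}$ of $t$, both $|f|$ and $|g|$ are $O(r^\nu\log^{-4}m)$ by (7). Using (S) and (6) on the remaining part, we obtain, on each of $[t-r,t]$ and $[t,t+r]$,

$$\min_\pm\sup|g\mp f|\le r^\nu\log^{-3}m.$$

By (6) and (8),

$$\int_t^{t+r}(g+\sigma_0f)^2\le\int_t^{t+r}(g-\sigma_0f)^2+4\delta\int_t^{t+r}|f|.$$

Whichever sign attains the minimum, it follows that $\int_t^{t+r}(g+\sigma_0f)^2\le Cr^{2\nu+1}\log^{-6}m$. The same bound holds for $g-\sigma_0f$ on $[t-r,t]$.

Exactly one of $l,l'$ changes at $t$. The far blocks of $X_U(F,l)$ and $X_U(G,l')$ thus agree up to the sign $\sigma_0$, with error $O(\log^{-3}m)$ per entry. By (5), the near blocks agree to the same accuracy. There are $O(\log m)$ entries, each of size $O(\log m)$, so the two values of $\Lambda_U$ differ by $o(1)$. Together with (7), this shows that one copy flags $t$.

Consequently, with probability tending to one there is no switch of size $m^{-\eta}$. By (S), $\operatorname{err}(l',l)$ is then at most the length of $\{s\in[0,1]:|f(s)|\le m^{-\eta\nu}\log^5m\}$. Its expectation tends to zero because $\operatorname{Var}f(s)\ge1$. ∎

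### C.3 Proof of Theorem 3.4, Part 2

We construct two configurations with nearly indistinguishable data and very different labels, and show that both are plausible under the prior.

Choose $\beta'$ with $\max(\beta,0)<\beta'<\beta_c$. Put $h'=m^{-1-\beta'}=o(h)$ and $r_0=1/(10m)$. Let $\theta$ maximize $\Psi=\Psi_{\beta'}$ on $[0,1]$. By (1), $\Psi(\theta)<1$. Since $\Psi'(0)>0$, either $\Psi'(\theta)=0$, or $\theta=1$ and $\Psi'(1)\ge0$.

For $*\in\{\mathrm{near},\mathrm{far}\}$, put $D_*^P=E_*-\theta E_*'$ and $D_*^Q=E_*+(1-\theta)E_*'$, evaluated at $\theta$. These are nonnegative by (3) and (4). For some $\varepsilon>0$,

$$\begin{aligned}\nu+D^P_{\rm far}+\beta'D^P_{\rm near}&=\Psi-\theta\Psi'\le1-4\varepsilon,\\ \nu+\beta'\nu+D^Q_{\rm far}+\beta'D^Q_{\rm near}&=\Psi+(1-\theta)\Psi'\le1-4\varepsilon.\end{aligned}\tag{13}$$

**Step 1: a tilted law.** Let $\mathcal T$ be the set of boundaries in $[0.45,0.55]$, and fix $t\in\mathcal T$. All bounds below are uniform in $t$.

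Let $P$ be the law of two independent fractional Brownian motions $(B_1,B_2)$. Let $\mathsf S$ exchange the two paths on $x>0$, and let $Q$ be the image of $P$ under $\mathsf S$.

Let $\mathcal O_r$ consist of the values of both paths at $x\in[-t,1-t]$ with $|x|\ge r$. Let $\mathcal O$ consist of $\mathcal O_{r_0}$ and the values of $B_1$ on $h'\le|x|\le r_0$. On $\mathcal O$, define the Gaussian law $\mu\propto(dQ/dP)^\theta P$.

**Lemma C.3.** The laws $P,Q$ are equivalent on $\mathcal O$, and the covariances of $P,Q,\mu$ are uniformly comparable. For $R\in\{P,Q\}$,

$$D(\mu\|R)=(D^R_{\rm far}+\beta'D^R_{\rm near}+o(1))\log m.$$

For $r_0\le r\le1/40$, the divergence of the restrictions to $\mathcal O_r$ is at most $(D^R_{\rm far}+\varepsilon)\log(1/r)+C$.

*Proof.* Apply the transformation of Lemma C.2 to both paths, obtaining a process $Z$ in $\mathbb R^4$. Its spectral densities $S_P,S_Q$ are both comparable to $(1+\omega^2)^{-d}I$, because $|\cos\pi\nu|<1$. Use $S_P^{1/2}$ to identify the Gaussian Hilbert space of $P$ with $\mathcal H=L^2(\mathbb R;\mathbb R^4)$. The covariance of $Q$ becomes the Fourier multiplier

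$$A=S_P^{-1/2}S_QS_P^{-1/2}.$$

We have $cI\le A\le CI$, and the symbol of $A-I$ decays exponentially.

Put $T=\log(1/r)$. Let $\Pi_T$ project onto the span of $\mathcal O_r$, and let $1_T$ be multiplication by the indicator of $[0,T]$. We claim that

$$\|\Pi_T(A-I)\|_{HS}^2\le CT,\qquad\|(\Pi_T-1_T)(A-I)\|_{HS}^2=o(T)\quad(T\to\infty).\tag{14}$$

For $e\in\mathcal H$, write $e_a$ for its translate by $a$. The two squared norms are the sums of $\int\|\Pi_Te_a\|^2da$ and of $\int\|(\Pi_T-1_T)e_a\|^2da$ over the four columns $e$ of the kernel of $A-I$.

The map $e\mapsto\phi_e(v)=\mathbb E[eZ(v)]$ is an isomorphism onto $H^d(\mathbb R;\mathbb R^4)$, and $\Pi_Te$ depends only on $\phi_e$ on $[0,T]$. Take a smooth cutoff $\chi$ equal to one there, with $\|\chi\|_{H^d}^2\le CT$. Plancherel's theorem and $1+(\omega+\omega')^2\le2(1+\omega^2)(1+\omega'^2)$ give

$$\int\|\Pi_Te_a\|^2da\le C\int\|\chi\,\phi_e(\cdot-a)\|_{H^d}^2\,da\le CT\|e\|^2.$$

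This proves the first bound in (14). The part of this integral over $a\notin[0,T]$ is bounded if $\phi_e$ has compact support, and hence is $o(T)$ for every $e$ by approximation. For $a\in[0,T]$, the norm $\|(I-\Pi_T)e_a\|$ tends to zero as $a$ recedes from both endpoints, because $e$ is a limit of finite combinations of values of $Z$. Both statements also hold for $1_T$, which proves (14). The paths are independent under $P$, so (14) holds for the projection of each path separately.

Let $\Pi$ project onto the span of $\mathcal O$, and put $A_\Pi=I+\Pi(A-I)\Pi$. By (14) and the Feldman–Hájek theorem, $P$ and $Q$ are equivalent on $\mathcal O$. The covariance of $\mu$ is

$$\mathsf C=\varphi(A_\Pi),\qquad\varphi(x)=(1-\theta+\theta/x)^{-1}.$$

On operators with spectrum in a fixed compact subset of $(0,\infty)$, the map $\varphi$ is Lipschitz in $\|\cdot\|_{HS}$. Also, $D(N(0,\mathsf C_1)\|N(0,\mathsf C_2))$ is comparable to $\|\mathsf C_1-\mathsf C_2\|_{HS}^2$, and its gradient in either argument has norm $O(\|\mathsf C_1-\mathsf C_2\|_{HS})$. So errors of Hilbert–Schmidt norm $o(\sqrt T)$ change a divergence of order $T$ by $o(T)$.

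By (14), up to an error $o(\sqrt{\log m})$, the operator $A_\Pi$ is the direct sum of the identity and two compressions of $A$:

- The first is to $[0,\log(1/r_0)]$ in all four coordinates. The sum of the paths has spectral density proportional to $S_1$ under both laws. Their difference is independent of the sum, with density proportional to $S_1$ under $P$ and $S_{-1}$ under $Q$.
- The second is to $[\log(1/r_0),\log(1/h')]$ in the coordinates of $B_1$. Here the densities are $S_1$ and $S_0$.

The symbols have constant eigenvectors, so (F1), (3) and (4) give the formula for $D(\mu\|R)$.

Finally, (14) and its adjoint give $\|(I-\Pi_T)A\Pi_T\|_{HS}=o(\sqrt T)$. Since $\Pi_T\le\Pi$, the compression of $\mathsf C$ to $\mathcal O_r$ equals $\varphi$ of the compression of $A$, up to $o(\sqrt T)$ uniformly in $m$. The restricted divergence is therefore $(D^R_{\rm far}+o(1))T$ as $T\to\infty$, and it is bounded for bounded $T$. ∎

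**Step 2: one interval contributes little.** Extend $\mu$ to all path values by the conditional law under $R$, and call the result $\mu^R$.

**Lemma C.4.** Let $r_0\le r\le1/40$, and let $J\subset\{2r\le|x|\le10r\}$ be an interval. Then $D(\mu^R\|R)$ exceeds the divergence of the restrictions to $[-t,1-t]\setminus J$ by at most $C$.

*Proof.* We treat $R=P$. The other case is identical after applying $\mathsf S$ and replacing $\theta$ by $1-\theta$. We may assume that $J$ lies in $x<0$, because exchanging the paths on the other side gives the same $Q$.

Identify $\mathcal H$ with the Cameron–Martin space of $P$. Let $\Pi_J$ project onto the pairs supported in $J$, and $\Pi'$ onto the pairs vanishing within distance $r$ of $J$. The inner product is that of the fractional Laplacian $(-\partial_x^2)^d$. For $\phi$ and $\tilde\phi$ in these two subspaces it equals

$$c_\nu\iint\phi(x)\cdot\tilde\phi(x')\,|x-x'|^{-2-2\nu}\,dx\,dx',$$

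where $c_\nu$ is a real constant. Scale to $r=1$. Since $|\tilde\phi(x)|\le|x|^\nu\|\tilde\phi\|$, we obtain $\|\Pi'\phi\|\le C\|\phi\|_{L^2(J)}$. Summing over an orthonormal basis gives

$$\|\Pi'\Pi_J\|_{HS}^2\le C\int_J\operatorname{Var}B(x)\,dx\le C.$$

The operators $I-\Pi$ and $\mathsf S-I$ are bounded, and their ranges lie in that of $\Pi'$. Moreover, $A^{-1}=\mathsf S^*\mathsf S$ and $\mathsf S\Pi_J=\Pi_J$, so $\Pi_J(A^{-1}-I)=\Pi_J(\mathsf S-I)$. Thus $(I-\Pi)\Pi_J$ and $(A-I)\Pi_J$ have bounded Hilbert–Schmidt norms, and

$$\|(\mathsf C-I)\Pi_J\|_{HS}\le C\|(A-I)\Pi\,\Pi_J\|_{HS}\le C.$$

Let $\Pi_0$ project onto the pairs vanishing on $[-t,1-t]\setminus J$. Multiplication by a smooth cutoff around $J$ is uniformly bounded on $\mathcal H$. It splits such a pair into one supported in $J$ and one annihilated by $\Pi$. Hence $\|(\mathsf C-I)\Pi_0\|_{HS}\le C$.

By the chain rule, the excess divergence is $D(N(0,\mathsf C)\|N(0,\mathsf C_0))$, where $\mathsf C_0=I+(I-\Pi_0)(\mathsf C-I)(I-\Pi_0)$. It is bounded because $\|\mathsf C-\mathsf C_0\|_{HS}\le C$. ∎

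**Step 3: two configurations.** Draw the values in $\mathcal O$ from $\mu$. Extend them under $P$ to get $(B_1,B_2)$. Extend the same values under $Q$ and apply $\mathsf S$ to get $(B_1',B_2')$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and put $\chi_r(x)=r^\nu\chi(x/r)$. With $x=s-t$ and independent standard normal variables $\zeta,\xi$, define on $[0,1]$

$$\begin{aligned}f_1(s)&=\zeta+B_1(x),&f_2(s)&=\zeta+B_2(x)+\xi\chi_{r_0}(x),\\ g_1(s)&=\zeta+B_1'(x),&g_2(s)&=\zeta+B_2'(x)+\xi\chi_{h'}(x).\end{aligned}$$

Draw $l$ uniformly, conditioned to equal $1$ on the two regions adjacent to $t$. Obtain $l'$ by reversing all labels to the right of $t$. Then $\operatorname{err}(l,l')\ge0.45$, and each labeling has density at most $4$ relative to the uniform law.

By construction, $f_{l(s)}(s)=g_{l'(s)}(s)$ whenever $|s-t|\ge h'$. Elsewhere their difference has second moment $O(h'^{2\nu})$. If $h'<1/(2n)$, no site lies in this gap. Otherwise $h^{2\nu+1}=\tau^2/n$ for large $m$, and the expected divergence between the two laws of the noisy data is $O(nh'^{2\nu+1}/\tau^2)=o(1)$. In either case, the data can be coupled to agree with probability $1-o(1)$.

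Let $\mathsf P_t$ be the law of $F$ or the law of $G$, with the same choice for all $t$. Let $\mathbb E_t$ be its expectation and $W_t=d\mathsf P_t/d\mathsf P$. Write $W_t^J$ for the density of the restrictions to $[0,1]\setminus J$. For large $m$ and $r_0\le r\le1/40$, we claim

$$\begin{aligned}\mathbb E_t\log W_t&\le(1-3\varepsilon)\log m,\\ \mathbb E_t\log W_t^J&\le(1-3\varepsilon)\log(1/r)+C&&\text{if }J\supset[t-r,t+r],\\ \mathbb E_t\log(W_t/W_t^J)&\le C&&\text{if }J\subset\{2r\le|s-t|\le10r\}.\end{aligned}\tag{15}$$

Use the coordinates $F(t)$ and $F(t+\cdot)-F(t)$. Relative to Lebesgue measure times $P$, the density of $\mathsf P$ is the standard normal density at $F(0)$. In our construction with bump $\chi_r$, the vector $F(t)$ has entropy $\nu\log r+O(1)$. Given $F(t)$, the increments have a centered Gaussian law shifted by $\xi(\chi_r-r^\nu)$, whose Cameron–Martin norm is $O(|\xi|)$. The divergence is therefore that of the centered increments plus $\nu\log(1/r)+O(1)$. The same applies to $G$.

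The first line of (15) now follows from Lemma C.3 and (13). For the second, the law outside $J$ is unchanged if we use the bump $\chi_r$ and extend only the restriction of $\mu$ to $\mathcal O_r$. Data processing, Lemma C.3 and (13) then apply. For the third, $F(t)$ and $F(0)$ are determined outside $J$. The shift contributes $O(1)$, and Lemma C.4 bounds the rest.

**Step 4: averaging over $t$.** The covariance of $\mathsf P_t$ is at most $C$ times that of $\mathsf P$. If the relative covariance has eigenvalues $x_i\le C$, the log density has mean $\frac12\sum(x_i-1-\log x_i)$ and variance $\frac12\sum(x_i-1)^2$. The first two variables in (15) thus have variance at most $C$ times their mean. The third variable $Y$ satisfies $\mathbb E_te^{-Y}\le1$. Hence $\mathbb E_t|Y|\le C$, and $\mathbb E_tY^2\le C$ by (F3).

Consider dyadic numbers $r=2^{-k}\in[r_0,1/40]$ and intervals $J=[(i-1)r,(i+2)r]$ with $i\in\mathbb Z$. Let $\mathcal E_t$ be the event that $W_t\le m$ and, for all such $r$ and $J$,

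$$W_t^J\le Mr^{2\varepsilon-1}\ \text{ if }J\supset[t-r,t+r],\qquad W_t\le Mr^{-\varepsilon}W_t^J\ \text{ if }J\subset\{2r\le|s-t|\le10r\}.$$

There are boundedly many conditions for each $k$. By (F3) and Markov's inequality, for large $M$,

$$\mathsf P_t(\mathcal E_t^c)\le o(1)+C\sum_{k\ge1}\Big\{\frac{k^2}{(k+\log M)^4}+\frac1{(k+\log M)^2}\Big\}.$$

Given $\varepsilon_0>0$, fix $M$ so that this is at most $\varepsilon_0$ for large $m$.

For distinct $t,t'\in\mathcal T$, choose a dyadic $r$ with $4r\le|t-t'|<8r$, and an interval $J$ as above whose middle third contains $t'$. Then $J$ is covered by the first condition for $t'$ and by the second for $t$. Conditioning on the paths outside $J$ gives

$$\mathbb E_{\mathsf P}[W_t1_{\mathcal E_t}W_{t'}1_{\mathcal E_{t'}}]\le Mr^{-\varepsilon}\,\mathbb E_{\mathsf P}\big[W_t^JW_{t'}^J\,1\{W_{t'}^J\le Mr^{2\varepsilon-1}\}\big]\le C|t-t'|^{\varepsilon-1}.$$

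The terms with $t=t'$ are at most $m$. So $|\mathcal T|^{-1}\sum_tW_t1_{\mathcal E_t}$ is bounded in $L^2(\mathsf P)$. By the Cauchy–Schwarz inequality, every $[0,1]$-valued function $\Phi$ of the paths satisfies

$$\frac1{|\mathcal T|}\sum_t\mathbb E_t\Phi\le\varepsilon_0+C(\mathbb E_{\mathsf P}\Phi)^{1/2}.\tag{16}$$

**Step 5: conclusion.** Fix any estimator. Let $\Phi(F)$ be the conditional probability in the model, given $F$, that its error is at least $1/5$. Run Step 3 with $t$ uniform on $\mathcal T$. When the data agree, the estimator has error at least $1/5$ for one of $l,l'$. Applying (16) to both copies gives

$$1-o(1)\le8\{\varepsilon_0+C(\mathbb E_{\mathsf P}\Phi)^{1/2}\}.$$

With $\varepsilon_0=1/16$, this bounds $\mathbb E_{\mathsf P}\Phi$ below, uniformly over estimators. Hence $\liminf R_m>0$. ∎

### C.4 Proof of Proposition 3.5

Repeat Section C.3 with $\theta=1/2$ and $h'=r_0$, so that $\beta'$ is replaced by zero. Both left sides of (13) equal $\nu+\kappa(1)=(\nu+1/2)^2/2<1$.

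Use the same $f_3,\dots,f_L$ in both configurations. Condition the two regions adjacent to $t$ to have label $3$, and obtain $l'$ by exchanging labels $1$ and $2$ to the right of $t$. The two signals now coincide everywhere, so the data can be taken identical for every $b$ and $\tau$.

Each labeling has density at most $L^2$, and $\operatorname{err}(l,l')\ge1/(2L)$ with probability tending to one. Step 5 applies with error level $1/(4L)$ and $\varepsilon_0=1/(4L^2)$. ∎
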